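# The complexity of finding the logarithm of a maximum entropy matrix

Claude

*Autonomous unpublished manuscript*

**Abstract**

The positive matrix of maximum von Neumann entropy under $n$ linear restrictions has the form $X_0=e^{\sum_j x^0_jA_j-I}$, where $x^0$ is the critical point of a smooth convex function on $\mathbb R^n$. For real symmetric rational data, supplied together with a rational positive solution, we prove that approximating $x^0$ is polynomial-time Turing equivalent to PosSLP, the problem of deciding whether a straight-line program computes a positive integer. The lower bound holds for completion problems with specified diagonal and at most one missing entry in each row. It holds even if $\|x^0\|$, or $\ln(1/\lambda_{\min}(X_0))$, is wanted only within a factor $2^{N^{1-\varepsilon}}$, where $N$ is the input length. For chordal patterns with specified diagonal, and for diagonal matrices $A_j$, the point $x^0$ can be approximated in polynomial time.

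Key words: positive definite completions, maximum entropy, PosSLP

AMS subject classifications: Primary 15A83; Secondary 68Q17, 90C22

## Introduction

Let $A_1,\dots,A_n$ be linearly independent real symmetric $l\times l$ matrices, and suppose that the system

$$\operatorname{tr}(A_jX)=\beta_j\qquad(j=1,\dots,n)\tag{1}$$

has a positive definite solution $X>0$. Write $A(x)=\sum_jx_jA_j$. Ambrozie [2, Theorem 2] proved that the strictly convex function

$$V(x)=\operatorname{tr}e^{A(x)}-e\,\beta\cdot x$$

then has a unique critical point $x^0$, and that $X_0=e^{A(x^0)-I}$ is the unique solution $X\ge0$ of (1) maximizing $-\operatorname{tr}(X\ln X)$. He proposed this entropy as a replacement for the barrier $\ln\det X$, with $x^0$ to be approximated by conjugate gradients. We ask how efficiently any method can approximate $x^0$. The answers are Theorems 2–4; see also Remarks 10 and Example 11.

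To separate this question from that of feasibility, we include a rational positive solution in the input. The ellipsoid method [14] then approximates the *value* $\min V$ in polynomial time. For diagonal $A_j$ this kind of approximation is well understood, see [7, 12, 19]. For general $A_j$, the minimization of the corresponding log-partition function is studied by Henrion [15]. A nearly optimal value need not locate $x^0$, however, because $V$ can be extremely flat. The known NP-hardness of recovering the parameters of a Gibbs distribution [16] concerns exponentially large state spaces given implicitly. Here all matrices are written out.

A *straight-line program* builds an integer from $1$ by a list of additions, subtractions and multiplications. PosSLP is the problem of deciding whether this integer is positive. An oracle for it simulates, in polynomial time, any polynomial number of exact arithmetic operations and comparisons on rationals [1]. PosSLP is not known to lie in P, or even in NP, and a conditional NP-hardness result is proved in [6].

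The closest earlier lower bound is that of Tarasov and Vyalyi [20], who reduced PosSLP to exact semidefinite feasibility. Their reduction uses general linear restrictions, and the difficulty lies in whether a solution exists. Etessami and Yannakakis [11] showed that PosSLP can obstruct even rough approximation of a fixed point. We prove that this happens for the critical point of $V$, on completion problems for which a positive completion is already known. We also prove a matching upper bound.

Chordal graphs, those with no chordless cycle of length greater than 3, play a central role in completion theory [13]. They also mark a boundary for our problem. It is solvable in polynomial time on chordal graphs, and equivalent to PosSLP on graphs with no chordless cycle of length greater than 4.

Several ideas in the proofs have earlier sources. Missing off-diagonal entries are simulated by missing diagonal ones through a Schur complement, as in [21]. The exponential accuracy of entropic penalties at a vertex is known in linear programming [9]. The algorithms draw on the Taylor estimates of [3], the ball oracles of [8] and the separation of scales of [22].

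## Main results

An *instance* consists of rational matrices $A_j$ as above and a rational $X_1>0$, with $\beta_j=\operatorname{tr}(A_jX_1)$. Its binary length is denoted by $N$. In a *completion instance* the $A_j$ are all the diagonal matrix units $E_{ii}$, together with the matrices $E_{ik}+E_{ki}$ for the edges $\{i,k\}$ of a graph. For such an instance set

$$\delta=\max\{\lambda_{\min}(X):X\text{ satisfies (1)}\},\qquad \Lambda=\ln\frac1{\lambda_{\min}(X_0)}.$$

We write $\|\cdot\|$, $\|\cdot\|_2$, $\|\cdot\|_1$ for the operator, Hilbert–Schmidt and trace norms. Vectors carry the Euclidean norm.

**1 Proposition** *If $X>0$ satisfies (1) and $V(x)\le V(0)$, then $\|A(x)\|_1\le l(1+7\|X\|^2)/\lambda_{\min}(X)$. For a completion instance with diagonal entries at most 2,*

$$\ln(1/\delta)\le\Lambda\le31\,l^3/\delta,\qquad\|x^0\|\le31\,l^3/\delta.\tag{2}$$

The next theorem shows that it is hard even to tell the two ends of this range apart.

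**2 Theorem** *Fix $0<\varepsilon<1/2$. From a straight-line program computing an integer $\nu$, one can construct in polynomial time a completion instance and an integer $M\ge2^{N^{1-\varepsilon}}$ with the following properties. The diagonal entries are at most 2, each row has at most one unspecified entry, $M^{-1-\varepsilon}\le\lambda_{\min}(X_1)\le\delta\le M^{-1}$, and:*

(a) *if $\nu>0$, then $\Lambda$ and $\|x^0\|$ are at least $M^{1-\varepsilon}$;*

(b) *if $\nu\le0$, then $\Lambda$ and $\|x^0\|$ are at most $M^{\varepsilon}$.*

*Consequently, for every $\varepsilon>0$, approximating $\Lambda$ or $\|x^0\|$ within a factor $2^{N^{1-\varepsilon}}$ is PosSLP-hard for such patterns.*

**3 Theorem** *The point $x^0$ can be computed with error at most $2^{-q}$, in time polynomial in $N$ and $q$, for:*

(a) *completion instances whose graph is chordal;*

(b) *instances in which all the $A_j$ are diagonal.*

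**4 Theorem** *For arbitrary instances, $x^0$ can be computed with error at most $2^{-q}$ in time polynomial in $N$ and $q$ with an oracle for PosSLP. Hence this problem is polynomial-time Turing equivalent to PosSLP.*

We begin with some estimates on $V$. The symbol $2^{\rm poly}$ stands for 2 raised to a fixed polynomial in the length of the input at hand.

*Proof of Proposition 1* Let $\sigma_i$ be the eigenvalues of $A(x)$, and let $m_i$ be the diagonal entries of $eX$ in a corresponding orthonormal basis. Then $V(x)=\sum_i(e^{\sigma_i}-m_i\sigma_i)$. Put $\lambda=\lambda_{\min}(X)$.

If $\sigma_i\le0$, the $i$-th term is at least $\lambda|\sigma_i|$. If $\sigma_i>0$, it is at least $\lambda\sigma_i-(m_i+\lambda)^2/2$, because $e^{\sigma_i}\ge\sigma_i^2/2$. Hence
$$V(x)\ge\lambda\|A(x)\|_1-7l\|X\|^2.$$
Since $V(0)=l$, the first assertion follows. For (2), use $\|X\|\le2l$, $\delta\le2$, $\Lambda=1-\lambda_{\min}(A(x^0))$, and the inequalities $\|x\|\le\|A(x)\|_2\le\sqrt2\|x\|$, valid for completion instances. ∎

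Thus for every instance there is an $R=2^{\rm poly}$ bounding $\|x\|$, $\|A(x)\|$ and $\operatorname{tr}e^{A(x)}$ on the set $\{V\le V(0)\}$. The ellipsoid method [14], applied on the convex body $\{\|x\|\le R,\ A(x)\le\lceil1+\ln R\rceil I\}$, finds a point with $V(x)\le\min V+2^{-q}$ in time polynomial in $N$ and $q$.

**5 Lemma** *Let $Y=A(h)$, $a=\|A(x)\|$ and $Q=V''(x)(h,h)$. Then*

$$e^{-a}\|Y\|_2^2\le Q\le e^{a}\|Y\|_2^2,\qquad Q\ge\frac{\operatorname{tr}(Ye^{A(x)}Y)}{1+2a}.\tag{3}$$

*If $\|Y\|\le1$, then*

$$|V(x+h)-V(x)-V'(x)\cdot h-\tfrac12Q|\le\|Y\|\,Q.\tag{4}$$

*Proof* In an eigenbasis of $A(x)$ we have $Q=\sum_{i,k}Y_{ik}^2\,(e^{\sigma_i}-e^{\sigma_k})/(\sigma_i-\sigma_k)$, with the quotient read as $e^{\sigma_i}$ when $\sigma_i=\sigma_k$. This gives (3), since $(1-e^{-u})/u\ge1/(1+u)$ for $u>0$.

Stahl's theorem ([18]; see [10] for this formulation) states that $\operatorname{tr}e^{A(x)+tY}=\int e^{st}\,d\mu(s)$ for a positive measure $\mu$ on $[-\|Y\|,\|Y\|]$. So for $0\le t\le1$ the second derivative of $V(x+th)$ lies between $e^{-\|Y\|}Q$ and $e^{\|Y\|}Q$. Taylor's formula gives (4). ∎

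The next three lemmas prepare the reduction.

**6 Lemma** *From a straight-line program computing $\nu$, one can construct in polynomial time rationals $\alpha_{kj},\alpha'_{kj}\in[-1,1]$ with the following property. For every $0<\xi\le1/2$, the sequence*

$$a_1=\xi,\qquad a_k=\sum_{j<k}(\alpha_{kj}a_j+\alpha'_{kj}a_j^2)\quad(k=2,\dots,m)\tag{5}$$

*satisfies $|a_k|\le\xi$ for all $k$ and $|a_m|\ge\xi^{2^m}$. Moreover, $a_m>0$ if and only if $\nu>0$.*

*Proof* Replace $\nu$ by $2\nu-1\ne0$. Represent each integer $v$ of the program by a pair $(vy,y)$, where $y$ is a power of $\xi$, starting from $(\xi,\xi)$. The sum or difference of $(a,y)$ and $(a',y')$ is $(ay'\pm a'y,yy')$, and their product is $(aa',yy')$. All these numbers have modulus at most $\xi$, and the largest exponent of a second component at most doubles at each step. Express each product as $ab=(\frac{a+b}2)^2-(\frac{a-b}2)^2$, adding the two numbers in parentheses to the sequence. End with the first component of the last pair. ∎

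**7 Lemma** *From a straight-line program computing $\nu$, one can compute in polynomial time integers $C\ge d$ and the rational off-diagonal entries of a $d\times d$ matrix $T\ge0$ such that:*

(i) *$T_{11}=1+\zeta$, where $e^{-C}\le|\zeta|\le10^{-3}$, and $\zeta>0$ if and only if $\nu>0$;*

(ii) *the nonzero eigenvalues of $T$ lie in $[1/3,C]$;*

(iii) *$\|\Delta\|_2\le C\|\Pi\Delta\Pi\|_2$ for all diagonal $\Delta$, where $\Pi$ is the orthogonal projection onto $\ker T$;*

(iv) *the diagonal of $T$ can be computed with error $2^{-q}$ in time polynomial in $q$ and the length of the program.*

*Proof* Take the sequence (5), with a rational $\xi$ to be chosen. Put $r_k=1+a_k$, $p_k=(r_k^2+r_k)/2$, $q_k=2$, and

$$D_k=\begin{bmatrix}p_k&r_k\\r_k&q_k\end{bmatrix},\qquad\text{so that}\qquad D_k^{-1}=\begin{bmatrix}2/r_k&-1\\-1&1+a_k/2\end{bmatrix}.$$

Since $a_k^2=2p_k-3r_k+1$, the vector $y=(p_k,r_k,q_k)_{k\le m}$ belongs to the affine space $\mathcal E\subset\mathbb R^{3m}$ defined by $q_k=2$ for all $k$, $r_1=1+\xi$, and

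$$r_k-1=\sum_{j<k}\big(\alpha_{kj}(r_j-1)+\alpha'_{kj}(2p_j-3r_j+1)\big)\qquad(k\ge2).$$

The $p_k$ are coordinates on $\mathcal E$. Let $g_1,\dots,g_m$ be the corresponding basis of its direction space $\mathcal E_0$. These vectors are rational, computable in polynomial time, and independent of $\xi$.

For a $6m\times6m$ matrix $Z$, let $\pi(Z)=(Z_{i,3m+i})_{i\le3m}$. Call a pair $i<j\le 6m$ *unmatched* if $j\ne3m+i$. Choose a $2m\times6m$ matrix $B_0$, whose columns are standard basis vectors, so that $\pi(B_0^t(\bigoplus_kZ_k)B_0)$ lists the entries $11,12,22$ of each block, for all symmetric $2\times2$ blocks $Z_k$. Form $B$ by appending to $B_0$ the rows $(g_k,1,\dots,1)$ for $k\le m$, and the rows $e_i+e_j$ for all unmatched pairs. Put

$$D=\bigoplus_kD_k\oplus\operatorname{diag}(u_k)\oplus\operatorname{diag}(v_{ij}).$$

Then

$$\pi(B^tDB)=y+\sum_ku_kg_k.\tag{6}$$

Take $u_k=2-p_k$, so that (6) is the point of $\mathcal E$ whose coordinates $p_k$ all equal 2. Let $D^\circ$ be the matrix $D$ obtained when all $a_k=0$ and all $u_k=v_{ij}=1$. Above the diagonal, $v_{ij}$ affects only the entry $(i,j)$ of $B^tDB$. Choose it so that this entry equals $(B^tD^\circ B)_{ij}$.

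Then $\|D-D^\circ\|\le2^{\rm poly}\xi$, so $0<D\le3I$ for small $\xi$. Define

$$T=\begin{bmatrix}D^{-1}&B\\B^t&B^tDB\end{bmatrix},\qquad K=\begin{bmatrix}-DB\\I\end{bmatrix}.$$

All off-diagonal entries of $T$ can be computed exactly without evaluating (5). Also $T\ge0$, its rank is the order of $D$, and its kernel is the range of $K$. Interlacing gives the lower bound in (ii).

For a diagonal matrix $\Delta=\Delta_1\oplus\Delta_2$ we have $K^t\Delta K=B^tD\Delta_1DB+\Delta_2$. We claim that this map is injective when $D=D^\circ$. Suppose that it vanishes at $\Delta$. The matrix $D^\circ\Delta_1D^\circ$ has the same block shape as $D$; mark its entries by dots. Each of its $2\times2$ blocks is a linear combination of $\left[\begin{smallmatrix}1&1\\1&1\end{smallmatrix}\right]$ and $\left[\begin{smallmatrix}1&2\\2&4\end{smallmatrix}\right]$, so $2\dot p_k-3\dot r_k+\dot q_k=0$.

As in (6), $\dot y+\sum_k\dot u_kg_k=0$, whence $\dot y\in\mathcal E_0$. Thus $\dot q_k=0$, $2\dot p_k=3\dot r_k$, $\dot r_1=0$ and $\dot r_k=\sum_{j<k}\alpha_{kj}\dot r_j$. It follows that $\dot y=0$ and $\dot u=0$. The unmatched entries give $\dot v=0$. So $\Delta_1=0$, and then $\Delta_2=0$, proving the claim.

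This injective map is rational, of polynomial length, and independent of $\xi$. Its least singular value is therefore at least $2^{-\rm poly}$. Choose $\xi=2^{-\rm poly}\le10^{-3}$ so small that such a bound persists for $D$. Since $\|K^t\Delta K\|_2\le\|K\|^2\|\Pi\Delta\Pi\|_2$, we obtain (iii) with $C=2^{\rm poly}$.

Permute the indices so that the entry $1+a_m/2$ comes first. After enlarging $C$, (i) and (ii) hold. Finally, (5) can be evaluated with rounding, errors growing by a factor $O(m)$ at each step. This gives (iv). ∎

Let $\phi(t)=t\ln t-t$, with $\phi(0)=0$. We shall use Peierls' inequality: $\operatorname{tr}f(S)\ge\sum_if(\langle Sv_i,v_i\rangle)$ for convex $f$ and any orthonormal basis $(v_i)$.

**8 Lemma** *For $0<\gamma\le1$ and $s\ge0$, set*

$$W(s)=\begin{bmatrix}\gamma^2&\gamma\\\gamma&1+s\end{bmatrix},\qquad\psi(s)=\operatorname{tr}\phi(W(s)),\qquad\tau=e^{-1/(8\gamma^2)}.$$

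*Then $\psi$ is convex and $\psi(s)\ge\psi(0)-s/8-\tau$. For $s>0$ we have $-1/8-\tau/s\le\psi'(s)\le\ln(1+s)$. For $s\le2$ we have $W(s)\ge(\gamma^2s/4)I$.*

*Proof* Convexity follows from that of $\operatorname{tr}\phi$. In an eigenbasis of $W(0)$, the diagonal entries of $W(s)$ are $1+\gamma^2+s/(1+\gamma^2)$ and $\gamma^2s/(1+\gamma^2)$. The function $\phi$ increases on $[1,\infty)$, and $\phi(t)\ge-Lt-e^{-L}$ for every $L$. Peierls' inequality with $L=1/(8\gamma^2)$ gives the bound on $\psi$.

The lower bound on $\psi'$ follows by convexity. The upper bound is Jensen's inequality for $\psi'(s)=(\ln W(s))_{22}$. For the last assertion, divide $\det W(s)=\gamma^2s$ by the trace. ∎

*Proof of Theorem 2* **The instance.** Take $T$ and $C$ from Lemma 7, and an integer $k\ge3/\varepsilon$. The lemma remains true if $C$ is increased. We may thus assume that $C$ exceeds a large absolute constant and that $M=C^{2k}$ satisfies

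$$8C^3M^2\le e^C.\tag{7}$$

Put $g=1/(4C)$ and $\gamma=\sqrt2\,g$, so that $\tau=e^{-C^2}$ in Lemma 8. Let

$$E=\operatorname{diag}(M^{-1/2},1,\dots,1),\qquad S^*=C^{-1}ETE.$$

The nonzero eigenvalues of $S^*$ lie in $[1/(3CM),1]$. Let $P$ be the orthogonal projection onto $\ker S^*=E^{-1}\ker T$. Let $G$ equal $\psi'(S^*)$ on the range of $S^*$ and $0$ on its kernel. By Lemma 8 and (7), $-I\le G\le(\ln2)I$.

Put $t_1=1/(CM)$. For $i\ge2$ choose a rational $t_i>S^*_{ii}$ such that

$$-\ln(t_i-S^*_{ii})=P_{ii}-G_{ii}+\rho_i,\qquad0\le\rho_i\le\frac1{8C^2M}.\tag{8}$$

This can be done in polynomial time. Indeed, $S^*$ can be approximated by Lemma 7(iv), and its spectral gap then allows us to approximate $P$ and $G$. We have $1/8\le t_i-S^*_{ii}\le2$ for $i\ge2$, while

$$t_1-S^*_{11}=-\zeta/(CM).\tag{9}$$

From now on $S$ ranges over the matrices that agree with $S^*$ off the diagonal. Define

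$$X(S)=\begin{bmatrix}2g^2I&gI&gI\\gI&Z_+&Z_-\\gI&Z_-&Z_+\end{bmatrix},\qquad Z_\pm=\tfrac12\big(I+S\pm\operatorname{diag}(t_i-S_{ii})\big).$$

Only the diagonal of $Z_-$ depends on $S$. Hence the $X(S)$ are exactly the completions of a rational partial matrix of order $l=3d$, with at most one unspecified entry in each row. Its diagonal entries, $2g^2$ and $(1+t_i)/2$, are at most 2. A fixed orthogonal change of basis turns $X(S)$ into

$$\begin{bmatrix}\gamma^2I&\gamma I\\\gamma I&I+S\end{bmatrix}\oplus\operatorname{diag}(t_i-S_{ii}).\tag{10}$$

The first summand is equivalent to the direct sum of the matrices $W(s)$ over the eigenvalues $s$ of $S$. Thus $X(S)\ge0$ if and only if $S\ge0$ and $S_{ii}\le t_i$ for all $i$. In particular $\delta\le t_1\le1/M$.

**A positive completion.** Let $J=I-E_{11}$. For every vector $v$ we have $T_{11}v_1^2\le2\langle Tv,v\rangle+2C\|Jv\|^2$. Hence $T+CJ\ge I/5$, and

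$$T'=T+\tfrac C{16}J-\tfrac1{160}E_{11}\ge\tfrac1{160}I.$$

For $S=C^{-1}ET'E$ we obtain $I/(160CM)\le S\le2I$ and $t_i-S_{ii}\ge1/(320CM)$ for all $i$. By (10) and Lemma 8, $X(S)\ge2C^{-4}M^{-1}I$. Rounding the unspecified entries gives, in polynomial time, a rational completion $X_1\ge C^{-4}M^{-1}I$.

**The main estimate.** The trace of a completion is fixed. So $X_0=X(S^0)$, where $S^0$ minimizes $F(S)+\phi(t_1-S_{11})$ and

$$F(S)=\operatorname{tr}\psi(S)+\sum_{i\ge2}\phi(t_i-S_{ii}).$$

The convex function $F$ is defined whenever $S\ge0$ and $S_{ii}\le t_i$ for $i\ge2$. Its domain contains $S^*$, whatever the sign of $\zeta$. We claim that, for $S$ in this domain and $2\le\omega\le M/(8C^2)$,

$$F(S)+\omega S_{11}\le F(S^*)+\omega S^*_{11}\quad\Longrightarrow\quad|S_{11}-S^*_{11}|\le\tfrac12|t_1-S^*_{11}|.\tag{11}$$

Put $\Delta=S-S^*$, which is diagonal, and $\sigma=\operatorname{tr}(PS)=\sum_iP_{ii}\Delta_{ii}\ge0$. We have $E^{-1}\Pi=PE^{-1}\Pi$ and $P\Delta P=PSP\ge0$. Lemma 7(iii), applied to $E^{-1}\Delta E^{-1}$, therefore gives

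$$\|\Delta\|_2\le\|E^{-1}\Delta E^{-1}\|_2\le CM\sigma.\tag{12}$$

A decrease of $S_{11}$ obeys a much stronger bound. By Lemma 7(iii) and duality, there is a symmetric $\Omega_1=\Pi\Omega_1\Pi$ with diagonal $(1,0,\dots,0)$ and $\|\Omega_1\|_2\le C$. The matrix $\Omega=E^{-1}\Omega_1E^{-1}$ satisfies $\Omega=P\Omega P$ and has diagonal $(M,0,\dots,0)$. Completing the square in the first variable shows that $\Omega\ge-(C^2+C)I$. Hence $\Omega\ge-2C^2P$, and

$$M\Delta_{11}=\operatorname{tr}(\Omega\Delta)=\operatorname{tr}(\Omega S)\ge-2C^2\sigma.\tag{13}$$

Now apply Peierls' inequality in an eigenbasis of $S^*$. Use the tangent to $\psi$ at each nonzero eigenvalue, and Lemma 8 at each zero eigenvalue. This gives

$$\operatorname{tr}\psi(S)\ge\operatorname{tr}\psi(S^*)+\sum_iG_{ii}\Delta_{ii}-\sigma/8-d\tau.$$

By convexity and (8), for $i\ge2$,

$$\phi(t_i-S_{ii})\ge\phi(t_i-S^*_{ii})+(P_{ii}-G_{ii}+\rho_i)\Delta_{ii}.$$

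Also $|\sum_{i\ge2}\rho_i\Delta_{ii}|\le\sigma/8$, by (12). Adding these inequalities, we obtain

$$F(S)-F(S^*)+\omega\Delta_{11}\ge\tfrac34\sigma+(\omega+G_{11}-P_{11})\Delta_{11}-d\tau.$$

The coefficient of $\Delta_{11}$ on the right lies in $[0,2\omega]$. By (13), the right side is at least $\sigma/4-d\tau$. The hypothesis of (11) thus forces $\sigma\le4d\tau$. Then (12) and (7) give

$$|\Delta_{11}|\le4C^2Me^{-C^2}\le e^{-C}/(2CM).$$

In view of (9) and Lemma 7(i), this proves (11).

**Case (a).** Here $S^*_{11}>t_1$. Put $\omega=-\ln(t_1-S^0_{11})\ge\ln(CM)\ge2$. Since $X_0>0$, the matrix $S^0$ is an interior critical point of the convex function $F(S)+\omega S_{11}$, and so minimizes it. If $\omega\le M/(8C^2)$, then (11) gives $S^0_{11}>t_1$, which is impossible.

By (10), $e^{-\omega}$ is an eigenvalue of $X_0$. Therefore
$$\Lambda\ge\omega>M/(8C^2),\qquad\|x^0\|\ge(\Lambda-1)/\sqrt2.$$
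Both quantities are at least $M/C^3$.

**Case (b).** Here $X(S^*)\ge0$. Put $\omega=-\ln(t_1-S^*_{11})$. By (7) and (9), $2\le\omega\le2C\le M/(8C^2)$. The optimality of $S^0$ and the convexity of $\phi$ show that $S^0$ satisfies the hypothesis of (11). Hence $t_1-S^0_{11}\ge e^{-2C}/2$.

It remains to bound the other eigenvalues of $X_0$. The matrix $Y=\ln(2l)I-\ln X_0$ is nonnegative. In the basis of (10) it splits as $Y'\oplus(y_1)$, where $y_1=O(C)$ corresponds to the eigenvalue $t_1-S^0_{11}$. The completion $X'=X(S^*+I/16)$ splits in the same way. Its scalar part is at least $-1/16$, and the remaining part is at least $(\gamma^2/64)I$, by Lemma 8.

Since $\ln X_0$ is a linear combination of the $A_j$, we have

$$\frac{\gamma^2}{64}\operatorname{tr}Y'-\frac{y_1}{16}\le\operatorname{tr}(X'Y)=\operatorname{tr}(X_0Y)\le2l\ln(2l)+l.$$

So $\operatorname{tr}Y=O(C^4)$, with an absolute constant. It follows that $\Lambda$ and $\|x^0\|\le\|I+\ln X_0\|_1$ are at most $C^5$.

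**The exponents.** Since $C^5\le M^\varepsilon$, the bounds on $\lambda_{\min}(X_1)$ and assertions (a), (b) follow. Let $s\ge2$ bound the length of the program. The roundings require $O(k\log C)$ digits, and we can take $\log C\le s^{O(1)}+O(\log k)$. Thus $N\le s^{O(1)}k\log k$, while $\log_2M\ge k$. Taking for $k$ a sufficiently high fixed power of $s$ gives $M\ge2^{N^{1-\varepsilon}}$. For the last assertion of the theorem, use the construction with a smaller $\varepsilon$ and compare the approximation with $M^{1/2}$. ∎

*Proof of Theorem 3* (a) Number the vertices in a perfect elimination order, so that $i$ and its later neighbours form a clique $K_i$. Let $Y=A(h)$. Then

$$(X_0Y)_{K_i,i}=(X_0)_{K_i,K_i}\,Y_{K_i,i}+\sum_{k<i}(X_0)_{K_i,k}\,Y_{ik}.$$

The block $(X_0)_{K_i,K_i}$ is fully specified, so its eigenvalues are at least $\lambda_{\min}(X_1)\ge2^{-\rm poly}$. The numbers $Y_{ik}$ with $k<i$ belong to earlier columns of $Y$, and $\|X_0\|\le R$. Induction on $i$ gives $\|Y\|_2\le2^{\rm poly}\|X_0Y\|_2$.

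By the last inequality in (3), $V''(x^0)\ge2^{-\rm poly}I$. By (4),
$$V(x^0+h)-V(x^0)\ge2^{-\rm poly}\|h\|^2\qquad\text{for }\|A(h)\|\le1/4.$$
Since $V$ is convex, a point whose value is optimal to polynomially many digits, in $N$ and $q$, lies within $2^{-q}$ of $x^0$. The ellipsoid method finds such a point.

(b) Write $A(x)=\operatorname{diag}(a_i\cdot x)$, $p_i(x)=e^{a_i\cdot x}$ and $b=e\beta$. By Cramer's rule there is a number $K=2^{\rm poly}\ge l$ with the following properties. It bounds the $\|a_i\|$ and the norms of the inverses of all nonsingular matrices formed from $n$ of the $a_i$. Moreover, a subspace spanned by some of the $a_i$ either contains $b$ or lies at distance at least $1/K$ from it. Fix $\eta=e^{-t}$, with $t$ an integer of polynomial magnitude, such that $6K^5\eta\le2^{-q}$.

We construct subspaces $0=L_0\subset L_1\subset\cdots$, points $z_k$ with $V(0)\ge V(z_0)\ge V(z_1)\ge\cdots$, and scales $s_k$ such that

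$$\operatorname{dist}(V'(z_k),L_k)\le\eta^{l+1}s_k.\tag{14}$$

For $k=0$, take $s_0=1$ and minimize $V$ approximately. Given $z_k$ and $s_k$, choose $\theta_k\in\{s_k,\eta s_k,\dots,\eta^ls_k\}$ such that no $p_i(z_k)$ lies in $(\eta\theta_k,\theta_k)$. This only involves comparing rational logarithms. Let $L_{k+1}$ be spanned by $L_k$ and the $a_i$ with $p_i(z_k)\ge\theta_k$. By (14), $\operatorname{dist}(b,L_1)\le2K^2\eta<1/K$, so $b\in L_1$.

Let $k\ge1$ and $L_k\ne\mathbb R^n$. On $z_{k-1}+L_k^\perp$, the function $V$ differs by a constant from $V_k=\sum_{a_i\notin L_k}p_i$. The convex function $\ln V_k$ can be evaluated in polynomial time, its Hessian is at most $K^2I$, and its minimizer on this affine space has norm at most $R$. The ellipsoid method thus finds a point $z_k$ of that space at which its projected gradient has norm at most $\eta^{l+2}$. We keep $z_{k-1}$ if its projected gradient is already small, so that $V$ does not increase. Then (14) holds with $s_k=\max_{a_i\notin L_k}p_i(z_k)$, and $L_{k+1}\ne L_k$.

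After at most $n+1$ stages we reach $\mathbb R^n$. Let $z$ be the last point. In passing from $z_k$ to $z$, the $p_i$ with $a_i\in L_{k+1}$ do not change. The sum of the others starts at most $l\eta\theta_k$ and does not increase. Hence $\operatorname{dist}(V'(z),L_k)\le3K^2\eta\theta_k$ for every stage $k$.

From the vectors $a_i$ added at the successive stages, choose a basis adapted to the subspaces $L_k$. The coordinate functional of a vector added at stage $k$ vanishes on $L_k$ and has norm at most $K$. Therefore
$$V'(z)=\sum_ic_ip_i(z)a_i,\qquad|c_i|\le3K^3\eta.$$
Thus $\sum_i(1-c_i)p_i(z)a_i=b=\sum_ip_i(x^0)a_i$. By the mean value theorem there are weights $w_i>0$ with

$$\sum_iw_i\big(a_i\cdot(z-x^0)+\ln(1-c_i)\big)a_i=0.$$

These are the normal equations of a weighted least squares problem. Its solution is a convex combination of the solutions of the nonsingular $n\times n$ subsystems [4]. Hence $\|z-x^0\|\le6K^4\sqrt n\,\eta\le2^{-q}$. ∎

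For Theorem 4 it suffices, by [1], to use polynomially many exact arithmetic operations and comparisons. Dividing all $A_j$ and $\beta_j$ by a common integer, we assume that $\|A(h)\|\le\|h\|$. By (3), there is an integer $B=2^{\rm poly}$ such that

$$2^{-B}I\le V''(x)\le2^BI,\qquad\|V'(x)\|\le2^B\qquad(\|x\|\le R+3).\tag{15}$$

We use two classical facts. The zeros of a polynomial of degree $l$, all of modulus at most $\varrho$, can be found with error $\eta$ in a number of operations polynomial in $l$ and $\log\log(\varrho/\eta)$ [17]. For $|t|\le1$, the number $e^t$ can be found to $2^k$ digits with $k^{O(1)}$ operations and square roots, each needed to $O(2^k)$ digits [5]. The first fact supplies the square roots, and larger $|t|$ are handled by repeated squaring.

Applying these facts to the eigenvalues of $A(x)$, we can evaluate $V$ on the ball in (15) with error $2^{-cB}$, for any fixed $c$, in polynomially many operations. Finite differences give the same for $V'$ and $V''$.

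For a rational vector $c$ with $\|c\|\le R+1$ and an integer $|j|\le2B$, let $z_j$ be the minimizer of
$$F_j(x)=V(x)+2^{-j-1}\|x-c\|^2.$$

**9 Lemma** *There is a computable $r=2^{-O(n\log B)}\le 1$, independent of $c$ and $j$, with the following property. In polynomially many operations one can compute a point $z$ with $\|z-c\|\le1$, such that $\|z-z_j\|\le2^{-9B}$ whenever $\|z_j-c\|\le r$.*

*Proof* Write $F=F_j$ and $f(x)=F(x)-F(z_j)$. We first suppose that values and derivatives are exact. Estimate (4) holds for $F$, with $\|h\|$ in place of $\|Y\|$. At a point $x$, let
$$m(h)=F'(x)\cdot h+\tfrac12F''(x)(h,h).$$

For $\rho\le1/100$, a *$\rho$-step* is a minimizer $h$ of $m$ on a ball about 0 with radius in $[\rho,2\rho]$. To find one, put $h_\mu=-(F''(x)+\mu I)^{-1}F'(x)$. If $\|h_0\|\le2\rho$, take $h_0$. Otherwise, bisect on the exponent of $\mu\in2^{\mathbb Z}$ until $\rho\le\|h_\mu\|\le2\rho$. This is possible because doubling $\mu$ divides $\|h_\mu\|$ by at most 2. For the radii used below, the exponent ranges over $O(B)$ values.

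A $\rho$-step satisfies $F''(x)(h,h)\le-2m(h)$. So (4) gives $F(x+h)-F(x)\le(1-4\rho)m(h)$. If $\|y-x\|\le\rho$, it also gives
$$m(h)\le m\big((1-2\rho)(y-x)\big)\le(1-2\rho)(F(y)-F(x)).$$
Consequently

$$f(x+h)\le6\rho f(x)+f(y)\qquad(\|y-x\|\le\rho).\tag{16}$$

Put $U=20B$, $k_0=\lceil c_0n\log U\rceil$ and $r=3^{-k_0}/100$, where $c_0$ is a large absolute constant. We may assume $B\ge k_0$. Start at $c$ and perform $k_0$ rounds. In round $k=0,1,\dots$, try a $\rho$-step for each radius
$$\rho=\min(3^kr,\,2^{-2^i}),\qquad0\le i\le\log_2U,$$
and keep the best resulting point. All iterates stay within distance 1 of $c$.

Suppose that $\|z_j-c\|\le r$. Before round $k$, the vector $v=x-z_j$ has norm at most $3^kr$. With $H=F''(z_j)$, estimate (4) gives $\frac14\langle Hv,v\rangle\le f(x)\le\frac34\langle Hv,v\rangle$. Put $u=-\log_2f(x)$, and let $D$ be the distance from $u$ to the set $\{-\log_2\lambda:\lambda\text{ an eigenvalue of }H\}$. This set has at most $n$ points and lies in $[-U,U]$. Also $u\ge-U$, so $D\le2U$ as long as $u\le U$.

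Taking $\rho=3^kr$ and $y=z_j$ in (16) shows that $u$ increases by at least 4. If $D\ge4$, split $v=v'+v''$ according to the eigenvalues of $H$ that are at least $2^Df(x)$ and those at most $2^{-D}f(x)$. Then
$$\|v'\|\le\min(3^kr,\,2^{1-D/2}),\qquad f(z_j+v'')\le2^{-D}f(x).$$
Choose the largest $i$ with $2^i\le D/2-1$, and apply (16) with $y=z_j+v''$. The new value of $f$ is at most $10\cdot2^{-D/4}f(x)$. So $u$ increases by at least $\max(4,D/4-4)$.

Now use values and derivatives with error $2^{-2U}$. The approximate Hessians remain positive, and (16) acquires an additive term $O(2^{-2U})$. While $u\le U$, this costs at most one unit of progress in each round. Thus $u$ increases by at least $\max(1,D/12)$.

On each of the at most $n+1$ intervals cut out by our set, the distance from the left endpoint grows geometrically or the distance to the right endpoint shrinks geometrically, whenever that endpoint is the nearest point of the set. Each interval is therefore crossed in $O(\log U)$ rounds. So $f(x)\le2^{-U}$ is reached within $k_0$ rounds, and it persists by (16). Finally, (15) gives $\|x-z_j\|^2\le4\cdot2^{B-U}\le2^{-18B}$. ∎

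*Proof of Theorem 4* Enlarge $B$ so that $B>q$ and $2^{-B}\le r^2/(1000(R+1))$. Given a rational $c$ with $\|c\|\le R+1$, we shall either approximate $x^0$ or separate $c$ from the ball $\mathcal B$ of radius $r/12$ about $x^0$.

Put $d_j=\|z_j-c\|$. We have $V'(z_j)=2^{-j}(c-z_j)$. Monotonicity of $V'$ and the Cauchy–Schwarz inequality give $(2d_j-d_{j+1})(d_j-d_{j+1})\le0$. Hence $d_{j+1}\le2d_j$.

Call $j$ *accepted* if the point $z$ of Lemma 9 satisfies $\|z-c\|\le r/2$ and the computed gradient of $F_j$ at $z$ has norm at most $2^{-3B}$. By (15), acceptance implies $\|z-z_j\|\le2^{-B}$. By Lemma 9, every $j$ with $d_j\le r/3$ is accepted. In particular $-2B$ is accepted, because $d_{-2B}\le2^{-2B}\|V'(c)\|\le2^{-B}$.

If $2B$ is accepted, then $\|V'(z)\|\le2^{-2B}$. So $\|z-x^0\|\le2^{-B}$, and we round $z$ and stop.

Otherwise, bisection finds an accepted $j$ such that $j+1$ is not accepted. Then $d_j\ge d_{j+1}/2>r/6$. Since $V'(z_j)\cdot(x^0-z_j)\le0$, we have

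$$(z_j-c)\cdot(x-c)\ge d_j^2-d_jr/12\ge r^2/72\qquad(x\in\mathcal B).$$

Rounding $z-c$ to polynomially many digits thus gives a rational vector $w$ with $w\cdot(x-c)>0$ on $\mathcal B$.

Run the ellipsoid method [14] with these cuts, starting from the ball of radius $R+1$ about 0. Centres outside that ball are cut off directly. Every ellipsoid contains $\mathcal B$, so the procedure stops after a number of iterations polynomial in $n$ and $\log(R/r)$. It can stop only by producing the required approximation. The converse reduction is Theorem 2. ∎

**10 Remarks** (i) The graphs in Theorem 2 are complements of matchings. Each vertex of a chordless cycle of length at least 5 has two non-neighbours, so these graphs contain no such cycle. Hence Theorem 3(a) extends to graphs whose chordless cycles have length at most 4 if and only if PosSLP is in P.

(ii) The lower bound concerns $\ln X_0$, rather than the entries of $X_0$. For completion instances those entries can be approximated in polynomial time, since the entropy is strongly concave on bounded sets.

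(iii) The completion $X_{\det}$ of maximum determinant presents no comparable difficulty. Its optimality condition gives $\operatorname{tr}(X_{\det}^{-1}X)=l$ for every completion $X$, whence $\delta/l\le\lambda_{\min}(X_{\det})\le\delta$. Since $\ln\det$ is also strongly concave on bounded sets, both $X_{\det}$ and its matrix of multipliers $X_{\det}^{-1}$ can be approximated in polynomial time.

(iv) For completion instances with diagonal at most 2, (2) and (3) give $V''(x^0)\ge e^{-O(l^3/\delta)}I$. As in Theorem 3(a), $x^0$ can then be found in time polynomial in $N$, $q$ and $1/\delta$. By Theorem 2, $1/\delta$ cannot be replaced by $\ln(1/\delta)$ unless PosSLP is in P.

**11 Example** The order $1/\delta$ in (2) is attained with a single missing entry. For $0<g\le1/2$, consider

$$X=\begin{bmatrix}2g^2&g&g\\g&3/4&z\\g&z&3/4\end{bmatrix},$$

with $z$ unspecified. Put $\gamma^2=2g^2$ and $s=z-1/4$. Then $X$ is orthogonally equivalent to $W(s)\oplus(1/2-s)$. The choice $s=1/4$ shows that $\delta\ge\gamma^2/8$.

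At the maximum of the entropy, $(\ln W(s))_{22}=\ln(1/2-s)<-\ln2$. The larger eigenvalue of $W(s)$ is at least 1, so the smaller one, $\lambda$, is at most $s$. A unit eigenvector $v$ for $\lambda$ satisfies $(1+s-\lambda)v_2=-\gamma v_1$, whence $v_2^2\le\gamma^2$. It follows that $\gamma^2\ln\lambda<-\ln2$, and so

$$\lambda_{\min}(X_0)<2^{-1/\gamma^2},\qquad\Lambda>\frac{\ln2}{8\delta}.$$

For $g=1/100$ there is a completion with least eigenvalue at least $2.5\cdot10^{-5}$, while $\lambda_{\min}(X_0)<2^{-5000}$. The graph is a path, so Theorem 3(a) applies. Small eigenvalues alone therefore do not account for the hardness in Theorem 2.
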